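# Gaussian capacity and the run length of multi-sensor change-point procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many procedures for monitoring $N$ data streams stop as soon as the vector of standardized sums over some window falls in a fixed set $A\subset\mathbb R^N$. We ask what property of $A$ determines the average run length (ARL) when the observations are independent and standard normal. We obtain an explicit lower bound for the ARL in terms of a Gaussian Sobolev norm, valid for every $N$ and every Borel set $A$. When the window limits are powers of two or infinite, we determine the ARL up to absolute constants by a series of capacities. If in addition the shortest window has length one and the ARL diverges, a single capacity decides whether the run length is asymptotically exponential. As an application we consider sums of piecewise smooth scores having an exponential moment, with a large deviation threshold proportional to $N$. Without a window limit, the false alarm rate is of order $N$ times the probability of an alarm in one window if the score is continuous, and of order $N^2$ times that probability if the score has a jump.

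## 1. Introduction

The threshold of a change-point procedure is traditionally set through its average run length (ARL), the mean time to a false alarm. When the procedure maximizes a statistic over possible change-points, this requires control of the maximum of a two-parameter random field. Lorden [10] gave bounds for likelihood ratio procedures. Siegmund and Venkatraman [14] found the exact asymptotic ARL of the generalized likelihood ratio procedure for one normal sequence; see also [7].

For $N$ sequences, Xie and Siegmund [17] apply a score $g$ to the standardized window sum of each sensor, add the scores, and stop when the total exceeds $b$ in some window. Building on [15], they give an accurate ARL approximation for smooth $g$ as $N\to\infty$ with $b/N$ fixed. Their profile-based procedure needs a separate calculation, and their parallel procedure is handled by the Bonferroni inequality. Later statistics have been calibrated by tail inequalities and union bounds [2, 3], or by simulation together with an assumed exponential run length [5].

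Most of the rules in [17] differ only in the set $A$ of window sums that trigger an alarm. It is natural to ask whether the ARL can be read off from $A$, whatever statistic produced it. A clue is the constant $\gamma(\theta)$ in the approximation of [17], which is a Gaussian Dirichlet integral.

In this paper we show that the answer is a capacity. If $0\le f\le1$ is locally Lipschitz and equals one on $A$, and windows are shorter than $m_1$, then
$$
\mathrm{ARL}\ \ge\ \frac1{\mathbb E f(U)+\mathbb E|\nabla f(U)|^2}-m_1 ,
$$
where $U$ is standard normal in $\mathbb R^N$. For smooth scores with $b/N$ fixed and a long window, this is asymptotically about $0.43$ times the approximation of [17]. A series of truncated second-order capacities gives upper and lower bounds of the same order for every $A$, with constants free of the dimension. These results also apply to discontinuous scores, for which the approximation of [17] is unavailable and the ARL turns out to have a different order.

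The connection between hitting probabilities and capacity is classical. For reversible processes with one parameter, see [9]. For several independent Markov processes, Ornstein–Uhlenbeck sheets and the Brownian sheet, see [4, 6, 8, 11]. Our treatment of windows of comparable length follows that literature. What we add is the treatment of all window lengths together, the explicit inequality above, and the criterion for exponentiality. We are not aware of earlier results of this kind for an arbitrary detection statistic.

Section 2 fixes notation, and Section 3 describes the procedures and the capacities. Section 4 contains the general theorems. Section 5 treats sums of scores, Section 6 gives a numerical example, and Section 7 discusses limitations.

## 2. Assumptions and formulation

The observations $y_1,y_2,\ldots$ are independent standard normal vectors in $\mathbb R^N$. All probabilities refer to this situation of no change. A *window* is an interval of integers $I=(k,t]$, and
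$$
U_I=|I|^{-1/2}\sum_{i\in I}y_i .
$$
The cross-covariance of $U_I$ and $U_J$ is $\rho(I,J)=|I\cap J|/(|I||J|)^{1/2}$ times the identity.

For functions on $\mathbb R^N$, the symbols $\mathbb Ef$, $\|f\|$ and $\langle f,h\rangle$ refer to the standard normal distribution. We also write $\|\cdot\|$ for the $L^2$ norm of a random variable. Let $f=\sum_{d\ge0}f_d$ be the expansion of $f$ by Hermite degree, and put
$$
Lf=\sum_d d f_d,\qquad P_s=e^{-sL}.
$$
We use two standard facts. First, $\|\nabla f\|^2=\sum_d d\|f_d\|^2$. Second, if $U,U'$ are jointly normal standard vectors with cross-covariance $e^{-s}$ times the identity, then $\mathbb E\{f(U')\mid U\}=P_sf(U)$. In particular, $U_{(0,w]}$, $w\ge1$, is a Markov chain. Its transition operator between $w$ and $w+1$, in either direction, is $P_{s_w}$, where
$$
s_w=\tfrac12\log(1+1/w).
$$

The letter $K$ denotes a positive absolute constant, which may change from line to line.

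## 3. Detection procedures and capacities

Let $A\subset\mathbb R^N$ be a Borel set with $\alpha=\mathbb P\{U\in A\}>0$, and let $1\le m_0<m_1\le\infty$. We study
$$
T=\inf\{t:\ U_{(k,t]}\in A\text{ for some }k\ge0\text{ with }m_0\le t-k<m_1\}.\tag{3.1}
$$
This includes the procedures $T_2$, $T_4$, $T_{\max}$, $T_{\rm parallel}$ and $T_{\rm profile}$ of [17]. It also covers sensors with a known spatial covariance, after a linear transformation of $A$.

Disjoint stretches of observations are independent, so $q(t)=\mathbb P\{T>t\}$ satisfies $q(s+t)\le q(s)q(t)$. Hence
$$
\mathbb ET\le m/\mathbb P\{T\le m\}.\tag{3.2}
$$
In the other direction, summing $q(m)\ge(1-\mu m)^+$ shows that
$$
\mathbb P\{T\le m\}\le\mu m\ \text{ for all }m\quad\Longrightarrow\quad \mathbb ET\ge1/(2\mu).\tag{3.3}
$$

Define the Gaussian capacity of $A$ by
$$
\operatorname{Cap}(A)=\inf\{\|f\|^2+\|\nabla f\|^2:\ f\text{ locally Lipschitz},\ f\ge1\text{ on }A\}.
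$$
For $w=1,2,4,\ldots$, let $\Lambda_w=\min(1+L,w)$, so that $\|\Lambda_wf\|^2=\sum_d\min(d+1,w)^2\|f_d\|^2$. The *capacity at scale $w$* is
$$
\mathcal C_w=\inf\{\|\Lambda_wf\|^2:\ f\in L^2,\ f\ge1\text{ a.e. on }A\}.\tag{3.4}
$$
Directly from the definition,
$$
\alpha=\mathcal C_1\le\mathcal C_w\le\mathcal C_{2w}\le\min(1,4\mathcal C_w).\tag{3.5}
$$

## 4. Properties of the run length

### 4.1. An explicit bound

**Theorem 1.** *Let $f$ be locally Lipschitz, with $0\le f\le1$ and $f=1$ on $A$. Put $\lambda=\mathbb Ef+\|\nabla f\|^2$. Then $\mathbb P\{T\le m\}\le2m\lambda$ for all $m$, and*
$$
\mathbb ET\ \ge\ \max\Big\{\frac1\lambda-m_1,\ \frac1{4\lambda}\Big\}.\tag{4.1}
$$
*The same conclusions hold with $\lambda=(\|f\|+\|\nabla f\|)^2$ for any locally Lipschitz $f$ with $f\ge1$ on $A$, and hence with $\lambda=2\operatorname{Cap}(A)$.*

*Proof.* We count windows that raise an alarm and cannot be extended. Define $y_t$ for all integers $t$, let $\zeta_k$ be auxiliary independent uniform variables on $(0,1)$, and fix an integer $M\ge1$.

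A window $I$ of length less than $M$ is *marked* if $U_I\in A$. A window $I=(k,k+M]$ is marked if $\zeta_k\le f(U_I)$. Longer windows are not marked. A marked window is *terminal* if no longer marked window has the same left endpoint or the same right endpoint. Every window with $|I|\le M$ and $U_I\in A$ is marked, and by repeated extension it lies in a terminal window.

Put $u_M=f$. For $w<M$, let $u_w=1$ on $A$ and $u_w=P_{s_w}u_{w+1}$ off $A$. Then $u_w(x)$ is the probability, given $U_{(0,w]}=x$, that $(0,v]$ is marked for some $v\ge w$. Set
$$
a_w=u_w-P_{s_w}u_{w+1}=1_A\,(1-P_{s_w}u_{w+1}).
$$
Given $U_{(0,w]}$, the right extensions of $(0,w]$ depend on $(y_t)_{t>w}$ and $\zeta_0$. The left extensions depend on $(y_t)_{t\le0}$ and $\zeta_{w-M}$. The two families are therefore conditionally independent, and they have the same conditional law. So a given window of length $w<M$ is terminal with probability $\|a_w\|^2$. For length $M$ the probability is $\mathbb Ef$.

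The main step is the following lemma.

**Lemma 4.1.** $\sum_{w=1}^{M-1}\|a_w\|^2\le\|\nabla f\|^2$.

*Proof.* Put $x_0=0$ and $x_w=1/s_w$. Then $x_w-x_{w-1}\ge2$. Indeed, $x_1=2/\log2$, and the derivative of $1/\log(1+1/w)$ is at least one because $\log(1+1/w)\le[w(w+1)]^{-1/2}$. Define
$$
\Gamma_x(u)=x\langle u,(1-P_{1/x})u\rangle,\qquad\Gamma_0=0 ,
$$
and note that $\Gamma_x(f)\le\|\nabla f\|^2$.

Fix $w<M$, and write $P=P_{s_w}$, $Q=1-P$, $u=u_w$, $a=a_w$ and $\delta=u_{w+1}-u_w$. For each $d$, the function $x(1-e^{-d/x})$ is concave in $x$. With $r=1-e^{-d/x}$, its derivative is
$$
r+(1-r)\log(1-r)=\sum_{j\ge2}\frac{r^j}{j(j-1)}\ \ge\ \frac{r^2}2+\frac{r^4}4 .
$$
Applying this in each Hermite degree gives
$$
\Gamma_{x_w}(u)-\Gamma_{x_{w-1}}(u)\ge\|Qu\|^2+\tfrac12\|Q^2u\|^2.\tag{4.2}
$$
Since $\delta$ vanishes on $A$ and $a$ vanishes off $A$, we have $\langle a,\delta\rangle=0$. As $a=Qu-P\delta$, this says that $\langle Qu,\delta\rangle=\langle P\delta,\delta\rangle$. Hence
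$$
\Gamma_{x_w}(u+\delta)-\Gamma_{x_w}(u)=x_w\langle(1+P)\delta,\delta\rangle\ge2\|\delta\|^2.\tag{4.3}
$$
Finally, $a+\delta=Qu+Q\delta$, so
$$
\|a\|^2+\|\delta\|^2=\|Qu\|^2+2\langle Q^2u,\delta\rangle+\|Q\delta\|^2
\le\|Qu\|^2+\tfrac12\|Q^2u\|^2+3\|\delta\|^2 .
$$
With (4.2) and (4.3), this yields
$$
\|a_w\|^2\le\Gamma_{x_w}(u_{w+1})-\Gamma_{x_{w-1}}(u_w).
$$
The sum of the right-hand sides telescopes to $\Gamma_{x_{M-1}}(f)$. ∎

By the lemma, the expected number of terminal windows meeting $(0,n]$ is at most $(n+M)\lambda$. Taking $n=M=m$ gives $\mathbb P\{T\le m\}\le2m\lambda$, and (3.3) gives $\mathbb ET\ge1/(4\lambda)$.

If $m_1<\infty$, take $M=m_1$. After each alarm, discard $M$ observations and restart the rule. The windows causing different alarms then lie in different terminal windows. The elementary renewal theorem gives $1/(\mathbb ET+M)\le\lambda$, which completes (4.1).

For the last assertion we may assume $f\ge0$. For $0<\eta<1$, let $\tilde f=\min\{1,(f-\eta)^+/(1-\eta)\}$. We have $\tilde f\le f^2/[4\eta(1-\eta)]$ if $\eta\le1/2$, and $\tilde f\le(2f-1)^+\le f^2$ if $\eta>1/2$. In both cases $\tilde f\le f^2/[1-(1-\eta)^2]$. Therefore
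$$
\mathbb E\tilde f+\|\nabla\tilde f\|^2\le\frac{\|f\|^2}{1-(1-\eta)^2}+\frac{\|\nabla f\|^2}{(1-\eta)^2}.
$$
The infimum of the right-hand side over $\eta$ is $(\|f\|+\|\nabla f\|)^2$. ∎

**Remark.** The order of this bound is not correct for every set. Take $N=1$ and $A=[-\varepsilon,\varepsilon]$. Then $\operatorname{Cap}(A)$ stays bounded away from zero as $\varepsilon\to0$, whereas $\mathbb P\{T\le m\}\le m^2\alpha$ forces $\mathbb ET\to\infty$. The capacities (3.4) remove this defect.

### 4.2. The order of the average run length

Suppose now that $m_0$ and $m_1$ are powers of two, with $m_1=\infty$ allowed. Let $\mathcal W$ be the set of powers of two in $[m_0,m_1)$, and put
$$
R=\sum_{w\in\mathcal W}\frac{\mathcal C_w}{w}.
$$

**Theorem 2.** *There is an absolute constant $K$ such that, for all $N$, all $A$ and all such window limits, $\mathbb P\{T\le m\}\le KmR$ for every $m$, and*
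$$
\frac1{KR}\le\mathbb ET\le\frac KR .\tag{4.4}
$$

We begin with a maximal inequality at one scale. Its proof uses the forward and backward martingale decomposition of Lyons and Zheng [12] in each endpoint of the window, and iterates Doob's inequality as in Cairoli [1].

**Lemma 4.2.** *For every power of two $w$ and every $f\in L^2$,*
$$
\mathbb E\max\{f(U_{(k,t]})^2:\ 0\le k<w,\ w\le t-k<2w\}\le K\|\Lambda_wf\|^2 .
$$

*Proof.* There are $w^2$ windows. Bounding the maximum by the sum handles $w\le2$, and it also handles the part of $f$ of degree at least $w$. It remains to obtain the bound $K\|(1+L)f\|^2$ when $w=4n$ and $f$ is a polynomial.

Divide the values of $k$ into four ranges $[rn,(r+1)n)$, and in each range split the windows at $(r+2)n$. Both pieces have length in $[n,7n]$. It is thus enough to bound
$$
\max_{n\le i,j\le7n}|F_{ij}(\xi_i,\xi'_j)| ,
$$
where $\xi,\xi'$ are independent copies of the chain $(U_{(0,i]})$, and
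$$
F_{ij}=f^{\omega(i,j)},\qquad f^\omega(x,x')=f(x\cos\omega+x'\sin\omega),\qquad\omega(i,j)=\arctan\sqrt{j/i}.
$$

Consider first one sequence of polynomials $G=(G_i)_{n\le i\le7n}$. For $n\le r<7n$, put $\tilde G_r=(1+P_{s_r})^{-1}G_r$ and
$$
D_r^+=\tilde G_r(\xi_{r+1})-P_{s_r}\tilde G_r(\xi_r),\qquad
D_r^-=\tilde G_r(\xi_r)-P_{s_r}\tilde G_r(\xi_{r+1}).
$$
These are forward and backward martingale differences, and $D_r^+-D_r^-=G_r(\xi_{r+1})-G_r(\xi_r)$. Let $\mathcal B$ be the family of linear maps
$$
B^0G=G_n(\xi_n),\qquad B^\pm G=\sum_rD_r^\pm,\qquad B_rG=(G_{r+1}-G_r)(\xi_{r+1}).
$$
Summing increments gives
$$
G_i(\xi_i)=B^0G+\sum_{r<i}B_rG+\mathbb E\{B^+G\mid\xi_n,\ldots,\xi_i\}-B^-G+\mathbb E\{B^-G\mid\xi_i,\ldots,\xi_{7n}\}.
$$
Hence $\max_i|G_i(\xi_i)|\le\sum_{B\in\mathcal B}\mathcal M(BG)$, where
$$
\mathcal MX=|X|+\max_i\mathbb E\{|X|\mid\xi_n,\ldots,\xi_i\}+\max_i\mathbb E\{|X|\mid\xi_i,\ldots,\xi_{7n}\}.
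$$
The operator $\mathcal M$ is subadditive and increasing in $|X|$, and Doob's inequality gives $\|\mathcal MX\|\le5\|X\|$. Apply the pointwise bound in $i$, move the maximum over $j$ inside $\mathcal M$, and apply the bound again in $j$. This gives
$$
\Big\|\max_{i,j}|F_{ij}(\xi_i,\xi_j')|\Big\|\le25\sum_{B,B'\in\mathcal B}\|(B\otimes B')F\|.\tag{4.5}
$$

We have
$$
\|D_r^\pm\|^2=\langle G_r,(1-P_{s_r})(1+P_{s_r})^{-1}G_r\rangle\le\langle G_r,LG_r\rangle/(2n).
$$
Thus each $B\in\{B^0,B^+,B^-\}$ satisfies
$$
\|BG\|^2\le3\sum_i\pi_i\|(1+L)^{1/2}G_i\|^2\tag{4.6}
$$
for a probability vector $\pi$ depending only on $B$. By Fubini's theorem, (4.6) can be applied in either variable of $F$.

The function $f_d^\omega$ has total Hermite degree $d$, and $\langle f_d^\omega,f_d^{\omega'}\rangle=\cos^d(\omega-\omega')\|f_d\|^2$. Differentiating this identity gives
$$
\|\partial_\omega f_d^\omega\|^2=d\|f_d\|^2,\qquad\|\partial^2_\omega f_d^\omega\|^2=(3d^2-2d)\|f_d\|^2 .
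$$
On $[n,7n]^2$, the first derivatives of $\omega(i,j)$ are $O(n^{-1})$ and its mixed derivative is $O(n^{-2})$. Consequently, if exactly $l\in\{0,1,2\}$ of the maps $B,B'$ are of the form $B_r$, then
$$
\|(B\otimes B')F\|\le Kn^{-l}\|(1+L)f\| .
$$
There are at most $36n^l$ such terms in (4.5), and the lemma follows. ∎

*Proof of Theorem 2.* By the lemma, the probability that one of its $w^2$ windows falls in $A$ is at most $K\mathcal C_w$. The windows in $(0,m]$ with length in $[w,2w)$ are covered by $\lfloor m/w\rfloor$ translates of that family. Hence $\mathbb P\{T\le m\}\le KmR$, and (3.3) gives the first inequality in (4.4).

For the second inequality we use the second moment method, with weights given by equilibrium measures. Since $1\le\Lambda_w\le w$, the infimum in (3.4) is attained, say at $f$. The function $h_w=\Lambda_w^2f$ satisfies $\langle h_w,f'-f\rangle\ge0$ for every admissible $f'$. It follows that $h_w\ge0$ and that $h_w=0$ off $A$. The choice $f'=1$ then gives $\mathbb Eh_w=\langle h_w,f\rangle$. Therefore
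$$
\mathbb Eh_w=\|\Lambda_w^{-1}h_w\|^2=\mathcal C_w,\qquad\|h_{w,d}\|\le(d+1)\mathcal C_w^{1/2}.\tag{4.7}
$$

For $m\ge w$, define
$$
Y_w=w^{-2}\sum_{0\le k<m}\ \sum_{w\le\ell<2w}h_w(U_{(k,k+\ell]}),
$$
and define $Y_{w,d}$ in the same way from $h_{w,d}$. Terms with different $d$ are orthogonal. Put $e_{w,d}=(m/w)^{1/2}\|\Lambda_w^{-1}h_{w,d}\|$, so that
$$
\sum_de_{w,d}^2=m\mathcal C_w/w=\mathbb EY_w .
$$

Suppose that two overlapping windows have lengths in $[w,2w)$ and endpoints differing by $i$ and $j$. Then
$$
\rho(I,J)^2=\Big(1-\frac{|I\setminus J|}{|I|}\Big)\Big(1-\frac{|J\setminus I|}{|J|}\Big)\le e^{-(|i|+|j|)/(2w)} .
$$
For $d\ge1$, this gives $\sum_J\rho(I,J)^d\le(1+8w/d)^2\le[17w/\min(d+1,w)]^2$. Hence
$$
\|Y_{w,d}\|\le17e_{w,d}.\tag{4.8}
$$

Next let $v\le w/4$. A window at scale $v$ meets at most $3w^2$ windows at scale $w$, and each correlation is at most $(2v/w)^{1/2}$. For $d\ge2$ it follows that
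$$
|\mathbb EY_{v,d}Y_{w,d}|\le\frac{3m}v\Big(\frac{2v}w\Big)^{d/2}\|h_{v,d}\|\|h_{w,d}\|\le K\Big(\frac vw\Big)^{1/2}e_{v,d}\,e_{w,d},\tag{4.9}
$$
because $(d+1)^22^{-d/2}$ is bounded. By (4.8), the final bound also holds for $v=w/2$ and $v=w$.

Degree one needs a separate estimate. Write $h_{w,1}=\|h_{w,1}\|V$, where $V$ is linear and standard normal. By the Cauchy–Schwarz inequality and (4.7),
$$
\|h_{w,1}\|^2=(\mathbb Eh_wV)^2\le\mathbb Eh_w\,\mathbb Eh_wV^2\le\mathcal C_w(\mathcal C_w+\sqrt2\|h_{w,2}\|)\le6\,\mathcal C_w^{3/2}.\tag{4.10}
$$

Now take $m=\lceil3/R\rceil$ and $Y=\sum_wY_w$, where sums over $w$ run over $\mathcal W\cap[1,m]$. Since $R\le2$, we have $3\le mR\le5$. The scales above $m$ contribute at most $2/m$ to $R$, so $1\le\mathbb EY\le5$.

By (4.9) and summation of a geometric series, the degrees $d\ge2$ contribute at most $K\,\mathbb EY$ to $\mathbb EY^2$. By (4.8), (4.10) and $\mathcal C_w\le wR$,
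$$
\sum_w\|Y_{w,1}\|\le K(mR)^{3/4}\sum_w(w/m)^{1/4}\le K .
$$
Thus $\mathbb EY^2\le K$. Since $Y>0$ implies $T\le3m$,
$$
\mathbb P\{T\le3m\}\ge(\mathbb EY)^2/\mathbb EY^2\ge1/K ,
$$
and (3.2) completes the proof. ∎

**Remarks.** (i) Summing over powers of two gives $\sum_w\min(d+1,w)^2/w\le4(d+1)$, so $R\le4\operatorname{Cap}(A)$. This explains why one derivative suffices in Theorem 1, although a field with two parameters ordinarily requires two.

(ii) Apply the theorem to a single range $[w,2w)$ and then to a union of such ranges. The false alarm rate $1/\mathbb ET$ is seen to be comparable to the sum of the rates of the separate ranges. Thus adding rates over dyadic ranges of window length loses only an absolute factor, for any statistic.

### 4.3. The exponential approximation

In [17] and [5], the ARL is estimated from short simulations by treating $T$ as exponential. The capacities show exactly when this approximation holds.

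**Theorem 3.** *Consider a sequence of rules as in Theorem 2 with $m_0=1$, in which $N$, $A$ and $m_1$ may vary and $\tau=\mathbb ET\to\infty$. Let $w_*$ be the largest element of $\mathcal W$ not exceeding $\tau$. Then $T/\tau$ converges in distribution to the unit exponential law if and only if $\mathcal C_{w_*}\to0$.*

*Proof.* Suppose that $\mathcal C_{w_*}\to0$. The difference $q(s)q(t)-q(s+t)$ is at most the probability of an alarm in a window that lies in $(0,s+t]$ and straddles $s$. At scale $w$, such windows are covered by two translates of the family in Lemma 4.2. So
$$
0\le q(s)q(t)-q(s+t)\le K\sum_{w\in\mathcal W,\ w\le s+t}\mathcal C_w .
$$
Fix $x\ge1$, and let $s+t\le x\tau$. By Theorem 2 and (3.5), each term is at most $\min(Kw/\tau,\,4x^2\mathcal C_{w_*})$, so the sum tends to zero.

The variables $T/\tau$ are uniformly integrable, because $q$ is submultiplicative and $q(\lceil2\tau\rceil)\le1/2$. Every subsequential limit therefore has mean one and a multiplicative survival function. It is the unit exponential law.

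Conversely, suppose that the limit is exponential but $\mathcal C_{w_*}\ge\varepsilon_0>0$ along a subsequence. Then $w_*\ge\varepsilon_0/R\to\infty$. Fix powers of two $1/\varepsilon$ and $n\ge4$, and put $w=\varepsilon w_*$ and $v=w/n$. By (3.5), $\mathcal C_w\ge\varepsilon^2\varepsilon_0$.

Divide $(0,3w]$ into $3n$ blocks of length $v$. Let $\mathcal A_i$ be the event that some window inside block $i$ falls in $A$. Its probability is $p=\mathbb P\{T\le v\}\le K\varepsilon/n$. The exponential limit implies
$$
\mathbb P\{T\le3w\text{ and no }\mathcal A_i\text{ occurs}\}=q(v)^{3n}-q(3w)\to0 .
$$
Let $Y=Y_w$ with $m=w$. Then $\|Y\|\le K$ by (4.8), and $Y>0$ implies $T\le3w$. Hence
$$
\mathcal C_w=\mathbb EY\le\sum_i\mathbb E\{Y;\mathcal A_i\}+o(1).\tag{4.11}
$$

The variable $Y$ is an average of terms $h_w(U_J)$ with $|J|\ge w$. Given block $i$, such a term has conditional mean $\sum_d\rho^dh_{w,d}(V)$. Here $\rho^2\le1/n$, and $V$ is the standardized sum over the part of $J$ in that block; we take $\rho=0$ if that part is empty. Use (4.7), Hölder's inequality for the normal variable $h_{w,1}(V)$, and the Cauchy–Schwarz inequality for the higher degrees. This gives
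$$
\mathbb E\{Y;\mathcal A_i\}\le p\,\mathcal C_w+Kn^{-1/2}p^{3/4}+Kn^{-1}p^{1/2}.
$$
By (4.11), $\mathcal C_w\le K\varepsilon\,\mathcal C_w+Kn^{-1/4}+o(1)$. Choosing first $\varepsilon$ small and then $n$ large contradicts $\mathcal C_w\ge\varepsilon^2\varepsilon_0$. ∎

**Remarks.** (i) The condition holds whenever $m_1=o(\tau)$, since $\mathcal C_{w_*}\le Kw_*/\tau$.

(ii) The condition can fail even for $T_{\max}$, whose alarm set is $\{\max_nu_n\ge c\}$. Let $m_1=\infty$, and let $N\to\infty$ with $\alpha$ fixed. Distinct windows have correlation less than one, so their alarms become independent and $q(t)\to(1-\alpha)^{t(t+1)/2}$. If $\alpha\to0$ slowly enough, the limit law of the normalized run length is Rayleigh.

## 5. Sums of smooth and discontinuous scores

We return to the sets $A=\{\sum_ng(u_n)\ge b\}$ of [17]. Assume that $g$ is not almost everywhere constant and is the sum of two functions:

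- a locally Lipschitz function whose derivative grows at most polynomially;
- a step function with finitely many jumps, possibly none.

Examples are the mixture score $\log(1-p_0+p_0e^{(u^+)^2/2})$, the hard-thresholded score $u^21\{u>c\}$ with $c>0$, and the vote $1\{u>c\}$.

Let $\psi(\theta)=\log\mathbb Ee^{\theta g}$. Fix $\theta>0$ such that $\psi$ is finite near $\theta$, and put
$$
b=N\dot\psi(\theta),\qquad \mathcal I=\theta\dot\psi(\theta)-\psi(\theta).
$$
For continuous $g$ we also use the following quantities from [17]:
$$
\gamma(\theta)=\tfrac12\theta^2\,\mathbb E\{\dot g^2e^{\theta g-\psi(\theta)}\},\qquad
H=\frac{\theta[2\pi\ddot\psi(\theta)]^{1/2}}{\gamma(\theta)N^{1/2}}\,e^{N\mathcal I}.
$$

**Theorem 4.** *Let $m_0=1$. Put $\beta=1$ if $g$ has no jump, and $\beta=2$ otherwise. For large $N$, uniformly in $2\le m_1\le\infty$,*
$$
\alpha\asymp N^{-1/2}e^{-N\mathcal I},\qquad\mathbb ET\asymp\frac1{\alpha\min(m_1,N^\beta)},\tag{5.1}
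$$
*with constants depending on $g$ and $\theta$. If $\beta=1$ and $m_1=o(H)$, then $\mathbb ET\ge(\tfrac12-o(1))H$.*

*Proof.* We use two consequences of the Berry–Esseen theorem for a sum of $N$ independent, identically distributed terms whose variance is bounded below and whose third absolute moment is bounded above. Every unit interval has probability $O(N^{-1/2})$. A sufficiently long interval of fixed length starting at the mean has probability of exact order $N^{-1/2}$. After tilting each coordinate by $e^{\theta g}$, these facts give the estimate for $\alpha$.

*Lower bound for the ARL.* Replace the step part of $g$ by a continuous, piecewise linear majorant. Choose it to have slopes $O(N)$ and to differ from the step part, by a bounded amount, only within $1/N$ of the jumps. Call the resulting score $g_N$; if there are no jumps, $g_N=g$. Its cumulant generating function satisfies $\psi_N(\theta)=\psi(\theta)+O(1/N)$.

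Put $Z=\sum_ng_N(u_n)$ and $f=\min\{1,e^{\theta(Z-b)}\}$. Let $\tilde{\mathbb E}$ denote expectation after tilting each coordinate by $e^{\theta g_N}$. Then
$$
\begin{aligned}
\|f\|^2&=e^{N\psi_N(\theta)-\theta b}\,\tilde{\mathbb E}e^{-\theta|Z-b|},\\
\|\nabla f\|^2&=N\theta^2e^{N\psi_N(\theta)-\theta b}\,\tilde{\mathbb E}\{\dot g_N(u_1)^2e^{\theta(Z-b)};\,Z<b\}.
\end{aligned}\tag{5.2}
$$
Here $\tilde{\mathbb E}\dot g_N^2=O(N^{\beta-1})$. Condition on $u_1$, and apply the unit interval bound to the other terms of $Z$. We obtain $\|f\|^2=O(\alpha)$ and $\|\nabla f\|^2=O(N^\beta\alpha)$. Theorem 1, together with $\mathbb P\{T\le m\}\le mm_1\alpha$ and (3.3), gives the lower bound in (5.1).

If $g$ is continuous, the law of $g(u_1)$ is nonlattice. For centered nonlattice terms of variance $\sigma^2$, the local limit theorem [16] states that the sum falls in a fixed bounded interval $J$ with probability asymptotic to $|J|(2\pi N\sigma^2)^{-1/2}$. Apply this conditionally on $u_1$ in (5.2), with the unit interval bound supplying domination. The result is
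$$
\|\nabla f\|^2\sim\frac{2N\gamma(\theta)e^{-N\mathcal I}}{\theta[2\pi N\ddot\psi(\theta)]^{1/2}}=\frac2H .
$$
Since $\|f\|^2=o(1/H)$, the last assertion of the theorem follows from (4.1).

*Upper bound for the ARL.* Let $U,U'$ have cross-covariance $e^{-s}$ times the identity. Put $W_n=[g(U_n)+g(U_n')]/2$ and $F=e^{(\theta g-\psi(\theta))/2}$. Tilting by $e^{\theta W_n}$ gives
$$
\langle1_A,P_s1_A\rangle\le\mathbb P\Big\{\sum_nW_n\ge b\Big\}=O(\alpha)\,\langle F,P_sF\rangle^N.\tag{5.3}
$$
This bound is uniform in $s$. Indeed, $\mathbb Ee^{\theta'W_1}\le e^{\psi(\theta')}$ for $\theta'$ near $\theta$, and $\langle F,P_sF\rangle\ge(\mathbb EF)^2$. The tilted moments of $W_1$ are therefore bounded and continuous in $e^{-s}\in[0,1]$. The tilted variance is never zero, because $\operatorname{Var}W_1\ge\frac12\operatorname{Var}g$.

We claim that, for some $c_1>0$,
$$
1-\langle F,P_sF\rangle\ge c_1\min(s,1)^{1/\beta}.\tag{5.4}
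$$
The left-hand side increases with $s$ and is at least $(1-e^{-s})\operatorname{Var}F$, which settles $\beta=1$. It also equals $\frac12\mathbb E[F(U_1)-F(U_1')]^2$. Suppose that $g$ jumps at $c$, and fix a small $\eta>0$. For $s\le1$, the event
$$
c-\eta\sqrt s<U_1<c<U_1'<c+\eta\sqrt s
$$
has probability at least a constant times $\sqrt s$. On this event $|F(U_1)-F(U'_1)|$ is bounded below. This proves (5.4) for $\beta=2$.

Since $\Lambda_w^{-2}\le w^{-2}+(1+L)^{-2}$, (5.3) and (5.4) give
$$
\|\Lambda_w^{-1}1_A\|^2\le\frac\alpha{w^2}+\int_0^\infty se^{-s}\langle1_A,P_s1_A\rangle\,ds=O(\alpha)\,(w^{-2}+N^{-2\beta}).
$$
Every $f$ admissible in (3.4) satisfies $\alpha\le\langle1_A,f\rangle\le\|\Lambda_w^{-1}1_A\|\,\|\Lambda_wf\|$. Hence $\mathcal C_w$ is at least a constant times $\alpha w^2$ for $w\le N^\beta$.

Let $w$ be the largest power of two with $2w\le\min(m_1,N^\beta)$. Restricting window lengths to $[w,2w)$ can only increase $T$. Theorem 2 therefore gives $\mathbb ET\le Kw/\mathcal C_w=O(1/(\alpha w))$. ∎

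**Remarks.** (i) For smooth $g$, $m_0=1$ and polynomially growing $m_1\gg N$, the approximation of [17] is $H/\int_0^\infty y\nu^2(y)\,dy$, where $\nu$ is the overshoot function used there. The integral is about $0.86$. The bound $H/2$ is thus about $0.43$ times that approximation.

(ii) Remark (i) following Theorem 1 of [17] explains how to accommodate a corner in the score by smoothing it. A jump is different, because it changes the power of $N$. For continuous scores, enlarging the window beyond order $N$ changes the ARL by a bounded factor. With a jump, the ARL continues to fall in proportion to $1/m_1$ until $m_1$ is of order $N^2$. The effect is analogous to the role of path roughness in Pickands' theorem [13].

## 6. A numerical example

Theorem 1 can be evaluated by hand for $T_{\max}$, where $A=\{\max_nu_n\ge c\}$ and $c=(2b)^{1/2}$. Fix $e^{-b}<\eta<1$, and put $c_0=(c^2+2\log\eta)^{1/2}$. Let $f_1$ vanish below $c_0$, equal one above $c$, and equal $(e^{(u^2-c^2)/2}-\eta)/(1-\eta)$ in between. With $\phi$ the standard normal density,
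$$
\mathbb Ef_1\le\phi(c)(c^{-1}+c-c_0),\qquad\mathbb E\dot f_1^2\le c\,\phi(c)/(1-\eta).
$$
The function $f(u)=\max_nf_1(u_n)$ therefore has
$$
\lambda\le N\phi(c)\Big\{\frac1c+c-c_0+\frac c{1-\eta}\Big\}.
$$

Take $N=100$ and $m_1=200$, as in [17]. With $b=14.1$ and $\eta=0.04$, we find $\lambda\le1.92\times10^{-4}$, so (4.1) guarantees $\mathbb ET\ge5000$. The table compares thresholds for this target.

| Method | Threshold $b$ |
|---|---|
| Simulation, Table 4 of [17] | 12.8 |
| Guarantee from Theorem 1 | 14.1 |
| Bonferroni count, $m_1\alpha=1/5000$ | 15.7 |

For a continuous score as in Section 5, the choice $f=\exp\{\theta[\sum_ng(u_n)-b]/2\}$ gives the closed form
$$
\lambda=e^{N\psi(\theta)-\theta b}\big\{1+[N\gamma(\theta)/2]^{1/2}\big\}^2 .
$$
This is cruder than (5.2), but it is valid for all $N$ and $b$, and for every $\theta>0$ at which it is finite.

## 7. Discussion

For rules of the form (3.1), the order of the ARL is given by a variational problem for a single normal vector, and the dimension enters only through the alarm set. A trial function gives a guaranteed threshold, while a bound on the joint alarm probability of two windows gives the reverse inequality.

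The results have limits. They require normal observations and the same alarm set for every window length. They therefore do not cover the rules $T_1$ and $T_3$ of [17], or sums of CUSUM statistics. The constant in Theorem 2 has not been optimized and is not intended for calibration. For discontinuous scores we have found the order of the ARL but not its asymptotic constant.

It would be interesting to know the best coefficient of $\|\nabla f\|^2$ in Theorem 1. We have shown that one suffices, and the asymptotic result of [14] shows that it cannot be less than about $0.43$.
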